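# Worst-Case Convoying Error of Ordering-Flexible Multi-Robot Coordination Under Long-Term Task Execution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The long-term task execution (LTTE) algorithm of Hu, Zhou, Wei, Wang and Lv is designed to bring the centroid of $N$ robots in $\mathbb R^n$ onto a moving target while keeping the robots a distance $r$ apart. We ask how far from the target the centroid can actually settle. We assume that the target velocity is known and, for the positive results, that the input limit and the sensing cut-off are absent. We first show that the target's distance from the robots' convex hull always decays exponentially, at a rate independent of $N$. The centroid, however, need not approach the target. For every $n\ge2$ and $N\ge n+1$, an open set of initial states leads to a tower with nonzero centroid error at least $r(N/(2n)-1)$. This disproves the claimed convergence of the centroid. We then show that towers are essentially the worst case: outside a null set of initial states, every solution whose active constraints stay uniformly in general position has time-averaged error at most $rN/(2n)+O(r)$. The proof combines a maximum principle for contact networks with a phase-volume argument. In the plane, every solution satisfying the same general-position condition converges to a single formation.

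## 1 Introduction

In multi-robot target convoying, a team escorts a moving target by enclosing it in the convex hull of the robots. One approach assigns each robot a place in the formation beforehand [2]. Ordering-flexible, or label-free, methods leave the places to be decided by attraction to the target and repulsion between robots [3, 4]. When the repulsion is reciprocal, it cancels in the sum over the team, and this cancellation brings the centroid to the target.

Hu, Zhou, Wei, Wang and Lv [1] replaced repulsive forces by hard control barrier function (CBF) constraints of the decentralized type used in [5]. In their LTTE algorithm each robot solves its own quadratic program (QP). They assert that the centroid still converges to the target [1, Lemma 3.3 and Theorem 3.1]. But the two members of a pair now obtain their multipliers from different QPs. One robot can lean on another without any reaction, so the cancellation is lost.

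Existing work on CBF controllers does not say what happens instead. Undesired stable equilibria were exhibited in [6], and poor liveness of decentralized policies was observed numerically in [7]. Closest to our setting, Grover, Liu and Sycara [8] describe deadlock as a force balance and prove convergence to it for symmetric arrangements of two and three robots. In convoying all robots share one goal, so the deadlock *is* the formation, and its shape is what matters. To our knowledge, the worst-case dependence of this shape on $N$ has not been determined.

We make three contributions, all with known target velocity.

1. Without the input limit and sensing cut-off, we prove that LTTE brings the convex hull to the target at the exponential rate of a lone robot. No reciprocity is needed.
2. We construct open sets of initial states with centroid error at least $rN/(2n)-r$. These persist under the input limit and sensing cut-off of [1].
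3. In the setting of item 1, we prove the matching bound $rN/(2n)+O(r)$ on the time-averaged error of almost every *regular* solution, meaning one whose active constraints stay uniformly in general position. Over all initial states the sharp bound is $r(N-1)/2$, so discarding a null set gains asymptotically a factor $n$. Regular planar solutions are also shown to converge.

Two classical ideas enter the upper bound. The relation between convex embeddings and vertex connectivity is due to Linial, Lovász and Wigderson [9]. The use of divergence to control almost all trajectories is familiar from Rantzer's density method [10]. Our main step is to link them: a formation that is too long has many distant robots that are not fully blocked, and these expand phase volume faster than all the barrier constraints can contract it.

Section 2 formulates the problem, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. Proofs are in Section 6. We write $\|\cdot\|$ for the Euclidean norm, $I_n$ for the identity matrix, $\mathbf 1$ for a vector of ones, and $s_+=\max\{s,0\}$. Null sets are Lebesgue null sets.

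## 2 Problem Formulation

### 2.1 The LTTE Closed Loop

Consider $N$ single-integrator robots in $\mathbb R^n$, $n\ge2$, with inputs $u_i$, and a target with velocity $v_d$.

**Assumption 1.** Every robot knows $v_d$.

This is the case of zero estimation error in [1]. Let $x_i$ be the position of robot $i$ *relative to the target*, so that $\dot x_i=w_i:=u_i-v_d$. Put
$$\rho_i=\|x_i\|,\qquad \hat x_i=\frac{x_i}{\rho_i},\qquad d_{ij}=\|x_i-x_j\|,\qquad \nu_{ij}=\frac{x_j-x_i}{d_{ij}}.$$
For gains $l,\eta,\gamma>0$, robot $i$ solves
$$\min_{w_i,\delta_i}\ \|w_i\|^2+l\delta_i^2\quad\text{s.t.}\quad \hat x_i^{\mathsf T}w_i+\eta\rho_i\le\delta_i,\qquad \nu_{ij}^{\mathsf T}w_i\le\gamma(d_{ij}-r)\quad(j\ne i).\tag{1}$$

**Assumption 2.** The initial state lies in $\mathcal X=\{x:\ \rho_i>0,\ d_{ij}>r\text{ for all }i\ne j\}$.

On $\mathcal X$ the QP is strongly convex and satisfies Slater's condition. Hence $w(x)=(w_1,\dots,w_N)$ is continuous [11]. A *solution* is any maximal forward $C^1$ solution of $\dot x=w(x)$ in $\mathcal X$.

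**Remark 2.1.** The QP in [1] also imposes $\|u_i\|_\infty\le\zeta$ and omits pairs with $d_{ij}>R$. In its notation, $\eta=\eta_1$ and $\gamma=2\zeta/\eta_2$. We call it the *limited QP*. Appendix A gives $\|w_i\|\le l\eta\rho_i(0)$, so the two QPs agree along a solution whenever
$$l\eta\max_i\rho_i(0)<\min\Big\{\zeta-\sup_t\|v_d\|_\infty,\ \gamma(R-r)\Big\}.$$

### 2.2 Convoying Error and Regular Solutions

**Definition 2.1.** Let $e=\frac1N\sum_ix_i$. The *long-term convoying error* and the *final radius* of a solution are
$$\bar e=\limsup_{T\to\infty}\frac1T\int_0^T\|e(t)\|\,dt,\qquad \bar\rho=\lim_{t\to\infty}\max_i\rho_i(t).$$

The second limit exists by Lemma 3.1 below. If the solution converges, then $\bar e=\lim\|e(t)\|$. The convoying objective of [1] requires $e\to0$.

**Definition 2.2.** Let $\mathcal A_i(x)$ be the set of $j$ whose collision constraint is active at the optimum of robot $i$. A solution is *regular* if there is $c>0$ with the following property. For all $t\ge0$, all $i$, and all nonempty $\mathcal I\subseteq\mathcal A_i(x(t))$ with $|\mathcal I|\le n$, the Gram matrix of $(\nu_{ij})_{j\in\mathcal I}$ has all eigenvalues at least $c$.

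Regularity is implied by a uniform linear independence constraint qualification. It also allows more than $n$ constraints to be active, as happens at switching times. It requires neither strict complementarity nor convergence.

**Problem 1.** Determine what the QP (1) guarantees about enclosing the target, and how large $\bar e$ and $\bar\rho$ can be as functions of $N$ and $n$.

## 3 Main Results

Assumptions 1 and 2 hold throughout. Define
$$K=l\eta,\qquad k=\frac{K}{1+l},\qquad C_0=\frac{(n+l)K+2n\gamma}{k}.$$
These constants do not depend on $N$, $r$ or the initial state. A lone robot obeys $\dot x_i=-kx_i$.

We begin with what holds for every solution.

**Lemma 3.1.** *Every solution exists for all $t\ge0$, each $\rho_i$ is nonincreasing, and*
$$\operatorname{dist}\big(0,\operatorname{conv}\{x_i(t)\}\big)\le \exp(-kt)\operatorname{dist}\big(0,\operatorname{conv}\{x_i(0)\}\big).\tag{2}$$
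*Moreover, $\bar e\le r(N-1)/2$ and $\bar\rho\le r(N-1)$. Both bounds are attained by regular solutions lying on a ray from the target.*

*Proof.* See Appendix A. ∎

Collinear initial states are exceptional. The next lemma shows that errors of order $N$ also occur robustly.

**Lemma 3.2.** *For every $N\ge n+1$ there is a nonempty open set of initial states whose solutions are regular, converge exponentially, and satisfy*
$$\bar e>r\,\frac{(N-n)^2}{2nN},\qquad \bar\rho>r\Big(\frac Nn-2\Big).\tag{3}$$
*The same holds for the limited QP, for any $R>r$ and $\zeta>\sup_t\|v_d\|_\infty$.*

*Proof.* See Appendix B. ∎

**Remark 3.1.** Lemma 3.2 contradicts [1, Lemma 3.3 and Theorem 3.1], although the feedback is smooth near the solutions constructed. In [1, Appendix A] the Lagrangian is differentiated with respect to a slack vector whose collision entries are fixed at zero. That step treats the hard constraints as soft ones and leads to a reciprocal force balance that (1) does not have.

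We now show that almost no regular solution does substantially worse.

**Lemma 3.3.** *There is a null set $\mathcal Z\subset\mathcal X$ such that every regular solution starting outside $\mathcal Z$ satisfies*
$$\bar e\le r\Big(\frac N{2n}+1+C_0\Big),\qquad \bar\rho\le r\Big(\frac Nn+1+nC_0\Big).\tag{4}$$

*Proof.* See Appendix C. ∎

In the plane, the time average is a true limit.

**Lemma 3.4.** *If $n=2$, every regular solution has finite length, and hence converges to a single formation.*

*Proof.* See Appendix D. ∎

**Theorem 3.1.** *Let $n\ge2$ and $N\ge n+1$, and let Assumptions 1 and 2 hold. Every solution of the closed loop (1) avoids collisions and satisfies (2). Let $e^*$ and $\rho^*$ be the essential suprema of $\bar e$ and $\bar\rho$ over the initial states of regular solutions. Then*
$$-1\le\frac{e^*}{r}-\frac N{2n}\le1+C_0,\qquad -2\le\frac{\rho^*}{r}-\frac Nn\le1+nC_0 .$$
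*The corresponding ordinary suprema are $r(N-1)/2$ and $r(N-1)$.*

*Proof.* Combine Lemmas 3.1–3.3 with $(N-n)^2/(2nN)\ge N/(2n)-1$. ∎

**Remark 3.2.** We have not removed regularity from Lemma 3.3, and we do not claim that almost every solution is regular. The following static counterpart needs no such hypothesis.

**Proposition 3.1.** *Suppose that $d_{ij}\ge r$ for all $i\ne j$. Suppose also that each $x_i$ locally minimizes $\|x_i\|$ subject to these constraints, with the other robots fixed. Then $\|e\|\le r(N/(2n)+1)$ and $\max_i\rho_i\le r(N/n+1)$.*

*Proof.* See Appendix C. ∎

## 4 Examples

### 4.1 2D Examples

Let $y_1,y_2,y_3$ be the vertices of an equilateral triangle of side $r$ centered at $0$, and let $-b$ be any interior point of it. For small $\varepsilon>0$,
$$x_i(t)=b+\big(1+\varepsilon\exp(-2\gamma t)\big)y_i$$
is an exact solution. Indeed, both collision constraints of each robot hold with equality, and their multipliers are positive, as in Appendix B. Its centroid error is $b$ at all times. For three robots with $r=1.5$ m, as in the experiments of [1], every error below $r/\sqrt3\approx0.87$ m therefore occurs.

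For $N=101$, the formation of Appendix B is a ladder with a triangular tip. Its error is about $25.1r$, compared with $rN/4=25.25r$.

### 4.2 3D Examples

For six robots, as in the simulations of [1], Appendix B gives a tetrahedron with two further robots resting on its faces. The error can exceed $0.49r$. For $N=100$ it gives a triangular prism of 33 layers with a tip. The error is about $16.65r$, compared with $rN/6\approx16.67r$.

## 5 Conclusion

With known target velocity and no input or sensing limits, LTTE drives the convex hull to the target exponentially, but it need not center the target. Among regular solutions, and apart from a null set of initial states, its worst-case time-averaged error is $rN/(2n)+O(r)$. It remains open whether regularity can be dropped, and whether solutions always converge when $n\ge3$.

## 6 Appendix

The QP is homogeneous in lengths, so we set $r=1$. The letter $C$ denotes constants that may depend on the solution or formation under discussion, but not on time.

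### 6.1 Appendix A

*Proof of Lemma 3.1.* Write the collision constraints as
$$(x_j-x_i)^{\mathsf T}w_i\le\beta_{ij}:=\gamma d_{ij}(d_{ij}-1).$$
The KKT conditions give $\delta_i\ge0$ and multipliers $\lambda_{ij}\ge0$, vanishing outside $\mathcal A_i$, such that
$$w_i=-k_ix_i+\sum_j\lambda_{ij}(x_i-x_j),\qquad k_i:=l\delta_i/\rho_i.\tag{5}$$
Taking the inner product with $w_i$ yields
$$\|w_i\|^2+\sum_j\lambda_{ij}\beta_{ij}=-k_i\rho_i\dot\rho_i.\tag{6}$$

If $\delta_i=0$, then $w_i=0$, which violates the first constraint of (1). So $\delta_i>0$, that constraint is active, and $k_i=K+l\dot\rho_i/\rho_i$. By (6), $\dot\rho_i\le0$ and $|\dot\rho_i|\le\|w_i\|\le k_i\rho_i$. Hence
$$k\le k_i\le K,\qquad\|w_i\|\le K\rho_i,\qquad d_{ij}\le1+\|w_i\|/\gamma\quad(j\in\mathcal A_i).\tag{7}$$

Adding the two constraints of a pair gives $\dot d_{ij}\ge-2\gamma(d_{ij}-1)$. Together with $-K\rho_i\le\dot\rho_i\le0$, this confines a solution to a compact subset of $\mathcal X$ on bounded time intervals. Solutions are therefore global. By (6),
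$$\int_0^\infty\|w_i\|^2dt\le\tfrac12K\rho_i(0)^2.\tag{8}$$
In particular, the time average of $\|w\|$ tends to zero.

Fix a unit vector $a$ and call $h_i=a^{\mathsf T}x_i$ the *height* of robot $i$. A lowest robot satisfies $\dot h_i\le-k_ih_i$ by (5). Thus $m_a=(\min_ih_i)_+$ satisfies $\dot m_a\le-km_a$ almost everywhere. The distance from $0$ to the hull equals $\max_am_a$, which proves (2).

If $h_i>\|w\|/k$, then (5) forces some $j\in\mathcal A_i$ to be strictly lower than $i$. By (7) and induction, the $m$th smallest height is at most
$$\|w\|/k+(m-1)(1+\|w\|/\gamma).$$
Choose $a$ along $e$, or along a farthest robot, and average over time. This gives both upper bounds.

Finally, place the robots on a ray with $\rho_1<\dots<\rho_N$. There is a solution on that ray with $\dot\rho_1=-k\rho_1$ and
$$\dot\rho_i=-\min\{k\rho_i,\ \gamma(\rho_i-\rho_{i-1}-1)\}\qquad(i\ge2).$$
The radii decrease to a zero of this vector field, so $\rho_i\to i-1$. Each robot has at most one active collision constraint, so the solution is regular. ∎

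### 6.2 Appendix B

*Proof of Lemma 3.2.*

**Step 1: the tower.** Write $N=1+nL+p$ with $L\ge1$ and $0\le p<n$. Fix a unit vector $a$. Let $v_1,\dots,v_n$ be the vertices of a regular simplex with unit edges, centered at $0$ in $a^\perp$. Put $H=\sqrt{(n+1)/(2n)}>1/2$ and take a small $s>0$. The formation $x^*$ consists of:

- a tip $y_0=-sa$;
- layers $\{v_j+(H-s+m-1)a:1\le j\le n\}$ for $m=1,\dots,L$, the first of which we call $y_1,\dots,y_n$;
- side robots $z_b=\frac2n\sum_{j\ne b}y_j-y_b$ for $b=1,\dots,p$, where $j$ ranges over $0,\dots,n$.

The *core* $y_0,\dots,y_n$ is a regular simplex with unit edges and with $0$ in its interior. The point $z_b$ is the reflection of $y_b$ in the opposite facet.

Give each robot a set $\mathcal I_i$ of $n$ *supporters*:

- a core robot is supported by the other core robots;
- a robot in layer $m\ge2$ is supported by the rest of its layer and by the robot directly below it;
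- $z_b$ is supported by the $y_j$ with $j\ne b$.

Each robot is at distance $1$ from its supporters, in linearly independent directions. All other pairs are farther apart. Indeed, $\|z_b-y_b\|=2H$ and $\|z_b-z_{b'}\|=1+2/n$. The tip and side robots lie more than $1$ below layer 2, and the remaining distances are at least $\sqrt2$.

The tip and side robots have height at least $-s$. For small $s$, therefore,
$$\sum_ia^{\mathsf T}x_i^*\ge\frac{nL^2}2+nL\Big(H-\frac12\Big)-Ns>\frac{(N-n)^2}{2n}.$$
The top layer has height greater than $L-1\ge N/n-2$. So the centroid and radius of $x^*$ satisfy the strict inequalities (3).

Next, each $x_i^*$ is a strictly positive combination of the vectors $x_i^*-x_j^*$, $j\in\mathcal I_i$. Let $\pi_j>0$ be the barycentric coordinates of $0$ in the core. Then
$$y_i=\sum_{j\ne i}\pi_j(y_i-y_j),\qquad z_b=\sum_{j\ne b}\Big(\pi_j+\frac{2\pi_b}n\Big)(z_b-y_j).$$
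For an upper layer at height $h>0$, use $v_i+ha=\frac1n\sum_j(v_i-v_j)+ha$.

**Step 2: the QP near the tower.** Put $g_{ij}=d_{ij}-1$. Call a supporting pair *mutual* if each robot supports the other, and *one-way* otherwise. In a small ball $\mathcal U$ about $x^*$, define $w_i^*$ by
$$\nu_{ij}^{\mathsf T}w_i^*=\gamma g_{ij}\qquad(j\in\mathcal I_i).$$
Then $\|w_i^*\|\le C_1\max_{j\in\mathcal I_i}|g_{ij}|$ for some $C_1$. Shrink $\mathcal U$ so that $\delta_i=\hat x_i^{\mathsf T}w_i^*+\eta\rho_i$ is positive, (5) holds with positive multipliers on $\mathcal I_i$, and the constraints of non-supporting pairs are slack. This is possible by Step 1 and continuity.

Fix $M>\max\{1,C_1/\gamma\}$. Let $\mathcal C$ be the open subset of $\mathcal U\cap\mathcal X$ on which every one-way gap exceeds $M$ times every mutual gap. We claim that $w=w^*$ on $\mathcal C$. It remains only to check the constraint of a robot $i$ against a robot $j$ that it supports one-way.

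- If $i$ is in the core, then $\|w_i^*\|\le C_1g_{ij}/M<\gamma g_{ij}$.
- Otherwise $j$ is directly above $i$. Let $j'$ be directly below $i$. We may assume $C_1\|\nu_{ij}+\nu_{ij'}\|\le\gamma$ on $\mathcal U$. Since $\|w_i^*\|\le C_1g_{ij'}$, we obtain $\nu_{ij}^{\mathsf T}w_i^*\le-\gamma g_{ij'}+\gamma g_{ij'}=0<\gamma g_{ij}$.

Thus the KKT conditions hold, and $\mathcal A_i=\mathcal I_i$ on $\mathcal C$.

**Step 3: convergence.** In $\mathcal C$, mutual gaps satisfy $\dot g=-2\gamma g$. A one-way gap with supporter $i$ satisfies
$$-2\gamma g\le\dot g\le-\gamma g+\|w_i^*\|.$$
The lower bound preserves the gap inequalities defining $\mathcal C$. Let $g_0$ be the largest initial gap of a supporting pair. By the upper bound and induction outward from the core, all these gaps are at most $Cg_0\exp(-\gamma t/2)$. So are the speeds.

A solution starting in $\mathcal C$ close enough to $x^*$ therefore travels a distance $O(g_0)$ and never leaves $\mathcal C$. It is regular and converges exponentially to a formation satisfying (3).

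Such starting points exist arbitrarily near $x^*$. Raise layer $m$ by $(m-1)\varepsilon$, and move each side robot a distance $\varepsilon$ outward, normal to its facet. Then dilate by $1+\varepsilon'$, with $0<\varepsilon'\ll\varepsilon$.

Finally, near $x^*$ all supporting pairs have $d_{ij}<R$, and $\|v_d+w_i^*\|_\infty<\zeta$. Hence $w^*$ also solves the limited QP. ∎

### 6.3 Appendix C

*Proof of Lemma 3.3.* By Carathéodory's theorem, the multipliers in (5) can be supported on a set $\mathcal I_i\subseteq\mathcal A_i$ with linearly independent directions. At each state choose the first such set in a fixed ordering. Call robot $i$ *loose* if $|\mathcal I_i|<n$, and put
$$D=\sum_{i\text{ loose}}\rho_i,\qquad\Lambda_i=\sum_j\lambda_{ij}.$$
Along a regular solution, (5) and (7) give
$$\Lambda_i\le C\|w_i+k_ix_i\|\le C\rho_i.\tag{9}$$

**Step 1: long formations have distant loose robots.** Consider a configuration with sets $\mathcal I_i$ such that
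$$Kx_i=\sum_{j\in\mathcal I_i}\lambda_{ij}(x_i-x_j),\qquad\lambda_{ij}\ge0,\tag{10}$$
where, for each $i$, the $x_i-x_j$ are linearly independent unit vectors. We claim that
$$N\|e\|\le\frac{N^2}{2n}+N+D,\qquad \max_i\rho_i^2\le\Big(\frac Nn+1\Big)^2+2D.\tag{11}$$

Fix a unit vector $a$ and heights $h_i=a^{\mathsf T}x_i$. Let $q\ge1$ be the least integer for which the slab $S=\{i:q-1<h_i\le q\}$ has fewer than $n$ members. Then $q\le N/n+1$. Put $U=\{i:h_i>q\}$. For $i\in U$ we have $\mathcal I_i\subseteq U\cup S$.

We show that every robot in $U$ is loose. Choose $b\ne0$ orthogonal to all $x_j$, $j\in S$. Suppose that $\mu=\max_{i\in U}b^{\mathsf T}x_i/h_i>0$. The numbers $f_i=(b-\mu a)^{\mathsf T}x_i$ are nonpositive on $U$ and negative on $S$. Among the robots of $U$ with $f_i=0$, take a lowest one. By (10), $f_j=0$ whenever $\lambda_{ij}>0$. Every such $j$ lies in $U$ and has $h_j\ge h_i$. But then (10) gives $Kh_i\le0$, a contradiction.

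The same argument applies to $-b$. So all of $U\cup S$ lies in the hyperplane $b^\perp$, and $|\mathcal I_i|\le n-1$ for $i\in U$.

For $0\le m<q$, at most $N-nm$ robots have height greater than $m$. Hence
$$\sum_{i\notin U}h_i\le\sum_{m=0}^{q-1}(N-nm)\le N+\frac{N^2}{2n}.\tag{12}$$
Since $\sum_{i\in U}h_i\le D$, taking $a$ along $e$ gives the first part of (11).

For the second part, take $a$ along a farthest robot, of radius $\rho$. We may assume $\rho>q$. By (10), every robot $i$ of positive height has a member of $\mathcal I_i$ that is strictly lower, by at most $1$. Following such robots downward gives
$$D\ge\sum_{m\ge0:\ \rho-m>q}(\rho-m)\ge\tfrac12(\rho^2-q^2).$$
This proves (11).

**Step 2: distant loose robots expand volume.** Let $\mathcal G\subseteq\mathcal X$ be the set of states at which, for each robot, any $n$ or fewer active directions are independent. It is open, because active sets at nearby states are subsets of those at a given state. Regular solutions stay in $\mathcal G$.

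For a set $\mathcal I$ of independent directions, let $B$ have rows $(x_j-x_i)^{\mathsf T}$, $j\in\mathcal I$, and let $G=I_n+l\hat x_i\hat x_i^{\mathsf T}$. The system
$$Gw_i+B^{\mathsf T}\lambda=-Kx_i,\qquad Bw_i=(\beta_{ij})_{j\in\mathcal I}\tag{13}$$
defines a smooth function $w_i^{\mathcal I}(x)$, and $w_i=w_i^{\mathcal I_i}$ by (5). On $\mathcal G$, the field $w$ is thus locally a continuous selection of finitely many smooth functions, and so is locally Lipschitz. Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. We may therefore compute $\operatorname{div}w$ almost everywhere from (13).

Let the columns of $Z$ be an orthonormal basis of $\ker B$, and set
$$Q=Z(Z^{\mathsf T}GZ)^{-1}Z^{\mathsf T},\qquad W=G^{-1}B^{\mathsf T}(BG^{-1}B^{\mathsf T})^{-1},$$
$$P=I_n-\hat x_i\hat x_i^{\mathsf T},\qquad\Gamma=\operatorname{diag}\big(\gamma(2-1/d_{ij})\big)_{j\in\mathcal I_i}.$$
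Terms involving empty matrices are zero. Differentiating (13) gives
$$\frac{\partial w_i}{\partial x_i}=Q\Big[(\Lambda_i-K)I_n-\frac l{\rho_i}\big(\dot\rho_iP+\hat x_iw_i^{\mathsf T}P\big)\Big]+W\big(\mathbf 1w_i^{\mathsf T}-\Gamma B\big).$$

The symmetric matrix $Q$ has rank $n-|\mathcal I_i|$, and its nonzero eigenvalues lie in $[1/(1+l),1]$. Also $BW$ is the identity, $\dot\rho_i\le0$ and $\|w_i\|\le K\rho_i$. Along a regular solution $W$ is bounded. Taking traces,
$$\operatorname{tr}\frac{\partial w_i}{\partial x_i}\ge\Lambda_i\operatorname{tr}Q-nK-lK-2n\gamma-C\|w_i\|.$$

By (13) and (7),
$$K\rho_i\le(1+l)\|w_i\|+\Lambda_i(1+\|w_i\|/\gamma).$$
With (9), this gives $\Lambda_i\ge K\rho_i-C\|w_i\|$. So $\Lambda_i\operatorname{tr}Q\ge k\rho_i-C\|w_i\|$ for every loose robot. Summing over all robots,
$$\operatorname{div}w\ge k(D-C_0N)-C\|w\|.\tag{14}$$
This holds along each regular solution whenever its state is outside a fixed null subset of $\mathcal G$.

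**Step 3: volume cannot keep expanding.** Let $\Phi_t$ be the flow in $\mathcal G$. As the flow of a locally Lipschitz field, it is injective and locally bi-Lipschitz. For almost every $x$, its Jacobian is given by Liouville's formula
$$J_T(x)=\exp\int_0^T\operatorname{div}w(\Phi_tx)\,dt.$$
By Fubini's theorem, almost every trajectory in $\mathcal G$ spends zero time in the null set of Step 2.

For an integer $m$, let $E_m$ be the set of initial states with $\max_i\rho_i\le m$ whose solutions remain in $\mathcal G$ forever. The radii do not increase, so $\int_{E_m}J_T=\operatorname{vol}\Phi_T(E_m)$ is bounded uniformly in $T$. Thus $\sum_{T=1}^\infty T^{-2}J_T$ is integrable on $E_m$, and hence finite almost everywhere.

It follows that, outside a null set $\mathcal Z$, every regular solution has $\limsup T^{-1}\log J_T\le0$ along the integers. Since $D$ is bounded along a solution, (14) and (8) give
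$$\limsup_{T\to\infty}\frac1T\int_0^TD\,dt\le C_0N.\tag{15}$$

**Step 4: conclusion.** Fix such a solution and $\varepsilon>0$. Whenever $\|w\|$ is small enough, both inequalities in (11) hold up to $\varepsilon$.

Otherwise, take violating times with $w\to0$. By (9), we can pass to a subsequence on which the sets $\mathcal I_i$ are constant and the positions and multipliers converge. By (13), (7) and regularity, the limit satisfies the hypotheses of Step 1. This is a contradiction.

By (8), the remaining times have finite total length. Average (11), apply (15), and let $\varepsilon\to0$. This gives the first bound in (4), and also
$$\bar\rho^{\,2}\le(N/n+1)^2+2C_0N\le(N/n+1+nC_0)^2.\qquad∎$$

*Proof of Proposition 3.1.* Define $a,q,S,U$ as in Step 1. By (12) and $q\le N/n+1$, it suffices to show that $U$ is empty.

Suppose not. Choose $b$ orthogonal to the positions in $S$ and not parallel to $a$. Fix its sign so that $\mu=\max_{j\in U}b^{\mathsf T}x_j/h_j\ge0$, and let $i$ attain this maximum. Then $v=b-\mu a\ne0$ satisfies $v^{\mathsf T}x_i=0$ and $v^{\mathsf T}x_j\le0$ on $U\cup S$.

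Take $0<h_*<\min_{j\in U\cup S}h_j$. For small $\tau>0$, choose $s>0$ so that $\xi=sv-\tau a$ has $\|\xi\|^2=2\tau(h_i-h_*)$. Moving $x_i$ by $\xi$ decreases $\rho_i^2$ by $2\tau h_*$. For $j\in(U\cup S)\setminus\{i\}$, it changes $d_{ij}^2$ by
$$2\tau(h_j-h_*)-2s\,v^{\mathsf T}x_j>0.$$
All other distances from robot $i$ exceed $1$, and $\xi\to0$ as $\tau\to0$. This contradicts local minimality. ∎

### 6.4 Appendix D

*Proof of Lemma 3.4.* Let $\rho_i^\infty=\lim\rho_i$. The function $\sigma=\sum_i|\dot\rho_i|$ is integrable. We use the multipliers of Appendix C, and all estimates are for large $t$.

**Step 1: a robot converging to the target.** At most one robot $o$ has $\rho_o^\infty=0$. If it exists, then $\rho_j\ge\rho_j^\infty\ge1$ for $j\ne o$. Hence
$$(x_o-x_j)^{\mathsf T}x_o=\tfrac12(\rho_o^2+d_{oj}^2-\rho_j^2)\le\tfrac12\rho_o^2+\beta_{oj}/\gamma.$$
Taking the inner product of (5) with $x_o$ and using (6) gives
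$$(k-\Lambda_o/2)\rho_o\le(1+K/\gamma)|\dot\rho_o|.$$
By (9), $\Lambda_o\to0$. Thus $\rho_o\le C\sigma$, and the path of $o$ has finite length by (7).

**Step 2: when a robot can turn quickly.** For $i\ne o$, let $\theta_i$ be a continuous polar angle of $x_i$. It remains to show that the bounded function $\dot\theta_i$ is integrable. By (5),
$$\rho_i\dot\theta_i=-\sum_j\lambda_{ij}\rho_j\sin(\theta_j-\theta_i).$$
The term $j=o$ is $O(\sigma)$.

Call $i$ *fast* at times when $|\dot\theta_i|>M\sigma$, where $M$ is large. A fast robot has some $j\in\mathcal A_i\setminus\{o\}$ with $\dot\theta_i\sin(\theta_j-\theta_i)<0$. That is, it is turning away from $j$. Let $\alpha_{ij}\in[0,\pi]$ be the angle between $x_i$ and $x_j$. The active constraint reads
$$\beta_{ij}+\rho_i\rho_j|\dot\theta_i|\sin\alpha_{ij}=(\rho_i-\rho_j\cos\alpha_{ij})|\dot\rho_i|.$$
Therefore $\sin\alpha_{ij}\le C/M$, $d_{ij}-1\le C/M$, and $\rho_i>\rho_j\cos\alpha_{ij}$.

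Fix $\varepsilon>0$ so small that two robots with the same limiting radius are eventually more than $2\varepsilon$ apart in angle. There are finitely many limiting radii. So, for $M$ and $t$ large enough, one of the following holds:

- (a) $\alpha_{ij}>\pi-\varepsilon$ and $\rho_i^\infty+\rho_j^\infty=1$;
- (b) $\alpha_{ij}<\varepsilon$ and $\rho_i^\infty=\rho_j^\infty+1$.

At any large time, each $i$ has at most one partner $j\ne o$ satisfying (a) or (b). Case (a) requires $\rho_i^\infty<1$, and case (b) requires $\rho_i^\infty>1$.

**Step 3: bounded angular potentials.** Sum over unordered pairs not containing $o$ to define
$$F=\sum_{\rho_i^\infty+\rho_j^\infty=1}\max\{\alpha_{ij},\pi-\varepsilon\}.$$
The pairs in case (a) form a matching. A fast robot with $\rho_i^\infty<1$ turns away from its partner and contributes $|\dot\theta_i|$ to $\dot F$. A robot that is not fast contributes at least $-M\sigma$. So, almost everywhere,
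$$\dot F\ge\sum_{0<\rho_i^\infty<1}|\dot\theta_i|-2NM\sigma.$$
Since $F$ is bounded, these angular velocities are integrable.

For $\rho_i^\infty\ge1$, let $\mathcal J_i=\{j\ne o:\rho_j^\infty=\rho_i^\infty-1\}$ and $F_i=\sum_{j\in\mathcal J_i}\min\{\alpha_{ij},\varepsilon\}$. In the same way,
$$\dot F_i\ge|\dot\theta_i|-2M\sigma-\sum_{j\in\mathcal J_i}|\dot\theta_j|.$$
Each $F_i$ is bounded, so induction on the limiting radius completes the proof. ∎
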